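# Compromises Between Selves in Decision Trees with Skew-Symmetric Bilinear Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Skew-Symmetric Bilinear (SSB) utility, a plan that is optimal at the root of a decision tree may look very bad from a later node. We ask how well one plan can do at all the decision nodes it reaches, in the worst case over finite trees with at most $h$ successive decisions. Utilities are normalized to $[-1,1]$ and read as winning probabilities, and each node scores the plan against its strongest remaining alternative. For arbitrary SSB utilities, the best common score is exactly $1/(2h)$ with randomized plans and $0$ with deterministic ones. For probabilistic dominance, the criterion behind nontransitive dice, it is asymptotic to $1/\sqrt{2h}$ with randomized plans. With deterministic plans it is asymptotic to $1/(2h)$, and we give its exact value for every $h$, which extends the classical $3/4$ bound for dice. For Weighted Expected Utility, a deterministic plan scores at least $1/4$ at every horizon.

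## 1 INTRODUCTION

A Decision Maker (DM) who departs from Expected Utility (EU) may change her mind about a plan while carrying it out. She can be viewed as a succession of *selves*, one per decision node, each judging only the future.

For the SSB model, Gilbert and Spanjaard (2017) discuss three ways to settle the disagreement between selves. A *sophisticated* DM rolls back the tree. Under *dictatorship of the root*, the first self imposes her best plan (McClennen, 1990). Under *resolute choice with selves*, one looks for a plan that all selves can accept (Jaffray, 1998). Gilbert and Spanjaard determine the complexity of the second approach. Our question concerns the third: **how good a compromise is sure to exist?**

The first two approaches can sacrifice a self entirely. In the examples below, one lottery is preferred to another if it is more likely to give the higher outcome in independent draws.

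**Example 1 (Efron's dice; see Gardner, 1970).** The DM is offered four lotteries in turn and may keep one:

- a sure $2.5$;
- $6$ with probability $1/3$, otherwise $2$;
- $5$ with probability $1/2$, otherwise $1$;
- $4$ with probability $2/3$, otherwise $0$.

If she refuses them all, she receives $3$. Each of these five prospects beats the next with probability $2/3$. Rolling back therefore selects the sure $2.5$. The first self has an alternative that beats this plan with certainty.

**Example 2 (a long shot).** After a first, forced move, the DM receives $2$ with probability $1-\varepsilon$. Otherwise she chooses between a sure $1$ and a long shot, which pays $3$ with probability $\varepsilon$ and $0$ otherwise. Seen from the root, the plan with the long shot wins against the other plan more often than it loses, by a margin of $\varepsilon^2$. Dictatorship of the root thus imposes it. For the second self, it beats the sure $1$ with probability only $\varepsilon$.

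We define the *score* of a self as the winning probability of the plan against her strongest alternative. For a general SSB function $\varphi$ with values in $[-1,1]$, the role of the winning probability is played by $(1+\varphi)/2$. A self who decides alone and may randomize obtains $1/2$.

Table 1 gives the largest score that can be promised to all reached selves in every finite tree with at most $h$ successive decisions. Probabilistic Dominance (PD) is the criterion of the examples. An SSB function is *ordered* if outcomes are real numbers and more is preferred to less. WEU stands for Weighted EU. The sequence $\xi$ is defined by $\xi_1=1$ and $\xi_{i+1}=\xi_i+1/\xi_i$.

| | SSB | ordered SSB | PD | WEU |
|---|---|---|---|---|
| deterministic | $0$ | $1/(2\xi_{h+1}^2)\sim 1/(4h)$ | $1/\xi_{h+1}^2\sim 1/(2h)$ | $\ge 1/4$ |
| randomized | $1/(2h)$ | $\sim 1/\sqrt{8h}$ | $\sim 1/\sqrt{2h}$ | $\ge 1/4$ |

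*Table 1: Best score that can be guaranteed to all selves.*

For general SSB functions, nothing guarantees more than giving each self an equal chance to dictate. Once sure outcomes are ordered, randomization raises the guarantee from order $1/h$ to order $1/\sqrt h$. With PD and $h=50$, a randomized plan can always give every self $1/12$, whereas deterministic plans cannot guarantee $1/100$. Transitivity on sure outcomes, which does not affect the NP-hardness result of Gilbert and Spanjaard, is therefore decisive here.

## 2 RELATED WORKS

**Resolute choice with selves.** Hammond (1988) showed that consequentialist behavior that is consistent across all trees implies the independence axiom. Outside EU, some conflict between selves is thus unavoidable. Jaffray (1998) proposed to resolve it by cooperation. For rank-dependent utility, Nielsen and Jaffray (2006) discard the plans that some self finds too poor, and Jeantet, Perny and Spanjaard (2012) minimize a weighted maximum of the regrets of the selves. Our criterion is the SSB counterpart of theirs. These works search for a compromise in a given tree. To our knowledge, no worst-case bound on its quality in terms of the horizon was known for SSB utilities. Kleinberg and Oren (2014) give worst-case bounds for a different source of inconsistency, present bias.

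**Planning without EU.** SSB utilities have been optimized from the initial state in Markov decision processes (Gilbert et al., 2015) and in decision trees (Gilbert and Spanjaard, 2017). Carr et al. (2026) treat a long-run average version. Šmíd (2026) studies dynamic programming for general criteria. Each of these works optimizes one overall objective.

**Nontransitive dice.** Steinhaus and Trybuła (1959) initiated the study of cycles of independent random variables in which each beats the next. The smallest winning probability in such a cycle is below $3/4$, and long cycles approach this value (Usiskin, 1964; Trybuła, 1965; see also Vuksanovic and Hildebrand, 2020). In our terms, the deterministic PD guarantee for $h=1$ is $1/4$. Theorem 2 extends this to every horizon. Its proof uses the classical cycles of two-valued dice as a building block.

## 3 SSB MODELS

An SSB function (Fishburn, 1982) satisfies $\varphi(x,y)=-\varphi(y,x)$ and is extended bilinearly to lotteries. **Throughout, $|\varphi|\le1$.** We set
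$$\pi(p,q)=\tfrac12\bigl(1+\varphi(p,q)\bigr)\in[0,1].$$
By the minimax theorem, every nonempty polytope of lotteries contains a *maximal* lottery $z$, that is, one with $\pi(z,r)\ge 1/2$ for all $r$ in the polytope (Fishburn, 1984).

We use three subclasses.

- **Ordered SSB:** outcomes are real, and $\varphi(x,y)>0$ whenever $x>y$.
- **PD:** outcomes are real, and $\varphi(x,y)=\operatorname{sign}(x-y)$.
- **WEU** (Chew, 1983): $\varphi(x,y)=u(x)w(y)-u(y)w(x)$ with $w>0$.

Every ordered function satisfies
$$\pi(p,q)\ge\tfrac12\,\pi_{\rm PD}(p,q),\tag{1}$$
since this holds for each pair of outcomes.

Ties under PD are handled by smoothing. Fix $g>0$ smaller than every gap between the finitely many outcomes, and add to each draw an independent noise, uniform on $[0,g]$. Then $\pi_{\rm PD}(p,r)$ is the probability that the noisy draw from $p$ exceeds the noisy draw from $r$.

Let $\bar p(t)$ be the probability that the noisy draw from $p$ exceeds $t$. It is linear in $p$ and continuous in $t$. For all $t\in\mathbb R$ and $\ell\in[0,1]$,
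$$\pi_{\rm PD}(p,r)\ge\bar p(t)\,(1-\bar r(t)),\tag{2}$$
$$\bar p\ge\bar r-(1-\ell)\ \text{ everywhere}\quad\Longrightarrow\quad\pi_{\rm PD}(p,r)\ge\ell^2/2.\tag{3}$$
Inequality (2) follows from independence. For (3), let $Y$ be the noisy draw from $r$. Then $\bar r(Y)$ is uniform on $[0,1]$, so
$$\pi_{\rm PD}(p,r)=\mathbb E\,\bar p(Y)\ge\int_0^1(v-1+\ell)_+\,dv=\ell^2/2.$$

## 4 DECISION TREE AND SELVES

A decision tree is a finite rooted tree with decision nodes, chance nodes and leaves. A leaf $T$ carries an outcome $o(T)$. An edge leaving a chance node $C$ carries a probability $p_{(C,N)}>0$. Decision nodes with a single option are allowed.

The *level* of a node is one plus the number of decision nodes strictly above it. The tree has *horizon at most $h$* if all its decision nodes have level at most $h$.

A randomized strategy $\delta$ gives a probability distribution over the children of each decision node. It is deterministic if all these distributions are point masses. Let $p_N^\delta$ be the lottery obtained by following $\delta$ from node $N$, and let $P_N$ be the polytope of all such lotteries. The score of the self at a decision node $D$ is
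$$s_D(\delta)=\min_{r\in P_D}\pi(p_D^\delta,r).$$
Thus $1-2s_D(\delta)$ is the minimax objective of Gilbert and Spanjaard, evaluated in the subtree of $D$.

A *profile* is a vector $\alpha\in\mathbb R_{\ge0}^h$. A strategy *meets* $\alpha$ if, for every $i$, each decision node of level $i$ that it reaches with positive probability has score at least $\alpha_i$. A profile is *guaranteed* for a class of utilities if it can be met for every utility in the class and every tree of horizon at most $h$. The *uniform guarantee* is the supremum of the numbers $a$ such that $(a,\dots,a)$ is guaranteed.

Fix $\alpha$. Let $A_N\subseteq P_N$ be the set of lotteries of the randomized strategies that meet $\alpha$ when started at $N$, with levels still counted from the root. Writing $S(N)$ for the children of $N$, we have
$$A_T=P_T,\qquad A_C=\sum_{N\in S(C)}p_{(C,N)}A_N.$$
At a decision node $D$ of level $i$,
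$$A_D=\{p\in B_D:\ \pi(p,r)\ge\alpha_i\ \ \forall r\in P_D\},\qquad B_D=\operatorname{conv}\bigcup_{N\in S(D)}A_N.\tag{4}$$
Indeed, by induction the sets $A_N$ are polytopes, possibly empty. Hence $B_D$ consists exactly of the lotteries obtained by drawing a child and then following a strategy that meets $\alpha$ from that child.

## 5 COMPROMISES FOR THE SSB CRITERION

We first observe that randomized compromises are easy to compute when they exist. It suffices to repeat, for each self, the best-response constraints of the linear program of Gilbert and Spanjaard.

**Proposition 1.** *Given a tree, an SSB function and a profile, all with rational data, one can find in polynomial time a randomized strategy that meets the profile, or decide that there is none.*

*Proof.* Describe a strategy by its reach probabilities $y_N\ge0$. They are characterized by $y_{\rm root}=1$, by $y_D=\sum_{N\in S(D)}y_N$ at decision nodes, and by $y_N=p_{(C,N)}y_C$ on chance edges.

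For each decision node $D$, of level $i$, add a variable $q^D_N$ for every node $N$ of its subtree. Impose the following constraints at the leaves $T$, chance nodes $C$ and decision nodes $D'$ of that subtree:
$$q_T^D=\sum_{T'\text{ below }D}y_{T'}\,\varphi(o(T),o(T')),\qquad q_C^D=\sum_{N\in S(C)}p_{(C,N)}q_N^D,$$
$$q_{D'}^D\ge q_N^D\quad(N\in S(D')),\qquad q_D^D\le(1-2\alpha_i)\,y_D.$$
Under the first three families, the least possible value of $q_D^D$ is $y_D\max_{r\in P_D}\varphi(r,p_D^\delta)$. The last constraint can therefore be satisfied exactly when $y_D=0$ or $s_D(\delta)\ge\alpha_i$. ∎

We now determine the profiles for which this program is always feasible.

**Theorem 1.** *For the class of all SSB functions, a profile is guaranteed with randomized strategies if and only if $\sum_i\alpha_i\le1/2$. With deterministic strategies, only the zero profile is guaranteed.*

*Proof.* **Part 1: sufficiency.** Each self takes over the plan with a small probability, as in reservoir sampling (Vitter, 1985). Let $\sigma_i=1-2\sum_{j\ge i}\alpha_j\in[0,1]$ for $i\le h+1$. We show, from the leaves up, that for every node $N$ of level $i$ and every $q\in P_N$, some $p\in A_N$ satisfies $p\ge\sigma_iq$ coordinatewise.

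This is clear at a leaf, and it passes through chance nodes by linearity. Let $D$ be a decision node of level $i$. Every $q\in P_D$ is a mixture of lotteries available at its children, so some $p_q\in B_D$ satisfies $p_q\ge\sigma_{i+1}q$. If $\alpha_i=0$, take $p_q$. Otherwise let $z$ be maximal in $P_D$, and set
$$\rho=2\alpha_i/\sigma_{i+1}\le1,\qquad p=(1-\rho)p_q+\rho p_z.$$
Then $p\ge\sigma_iq+2\alpha_iz$. Since $\pi$ is nonnegative, $\pi(p,r)\ge2\alpha_i\pi(z,r)\ge\alpha_i$ for all $r\in P_D$. Hence $p\in A_D$ by (4). This completes the induction, and $A_{\rm root}$ is nonempty.

**Part 2: necessity.** Consider $h$ stages. At each stage the DM says yes or no, and chance then draws a label uniformly from $\{1,\dots,m\}$. The outcome is the whole history. Let $L(x)$ be the last stage of history $x$ at which she said yes, or $0$ if there is none. If $x$ and $y$ first differ at stage $i$, set
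$$\varphi(x,y)=\mathbf 1[L(x)=i]-\mathbf 1[L(y)=i].$$

Suppose $\delta$ meets $\alpha$. At a reached node $D$ of level $i$, compare $\delta$ with the alternative "yes now, no afterwards". With probability at least $1-1/m$, their outcomes $x$ and $y$ first differ at stage $i$. In that case $\pi(x,y)=\frac12\mathbf 1[L(x)=i]$. Therefore
$$\alpha_i\le\tfrac12\Pr\nolimits_\delta(L=i\mid D)+1/m.$$
Average over the nodes of level $i$ and sum over $i$. This gives $\sum_i\alpha_i\le1/2+h/m$, and $m$ is arbitrary.

Finally, suppose $\alpha_i>0$. Place a choice between rock, paper and scissors after $i-1$ forced moves. Every deterministic strategy has score $0$ at that choice. ∎

## 6 COMPROMISES FOR ORDERED OUTCOMES

With ordered outcomes, a self is dissatisfied only if some alternative is very likely to pay more. Moving to that alternative does little harm to earlier selves. This section measures that harm.

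The impossibility proofs treat PD and ordered functions together. They use a parameter $\eta\in(0,1]$ and functions with $\varphi(x,y)\in\{\eta,1\}$ for $x>y$. We write $\kappa=(1+\eta)/2$. All these functions are ordered, and $\eta=1$ gives PD.

### 6.1 Deterministic strategies

**Theorem 2.** *With deterministic strategies, a profile $\alpha$ is guaranteed for PD if and only if there are numbers $0\le\ell_1\le\dots\le\ell_{h+1}=1$ such that*
$$\alpha_i\le\ell_i(\ell_{i+1}-\ell_i)\qquad(i=1,\dots,h).\tag{5}$$
*It is guaranteed for ordered SSB functions if and only if $2\alpha$ satisfies this condition.*

*Proof.* Define the *canonical sequence* of $\alpha$ by $\ell_{h+1}=1$ and
$$\ell_i=\tfrac12\Bigl(\ell_{i+1}+\sqrt{\ell_{i+1}^2-4\alpha_i}\Bigr),\tag{6}$$
for as long as the square root is real. Thus $\ell_i$ is the larger solution of $\ell_i(\ell_{i+1}-\ell_i)=\alpha_i$.

Suppose a sequence $\ell'$ satisfies (5). If $\ell_{i+1}\ge\ell'_{i+1}$, then $\ell'_i(\ell_{i+1}-\ell'_i)\ge\alpha_i$, so $\ell_i$ exists and $\ell_i\ge\ell_i'$. Hence (5) can be satisfied exactly when the canonical sequence is defined down to $i=1$.

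**Part 1: sufficiency.** By (1), it is enough to treat PD. Use the canonical sequence, and let $M_N(t)=\max_{q\in P_N}\bar q(t)$. We prove the following claim from the leaves up.

> For every node $N$ of level $i$ and every $t$, some deterministic strategy meets $\alpha$ from $N$ and has a lottery $p$ with $\bar p(t)\ge M_N(t)-(1-\ell_i)$.

Leaves are immediate. Chance nodes follow from $M_C=\sum_Np_{(C,N)}M_N$.

At a decision node $D$ of level $i$, put
$$\ell=\ell_{i+1},\qquad d=\ell-\ell_i\le\ell/2,\qquad y(t)=M_D(t)-(1-\ell).$$
Then $d(\ell-d)=\alpha_i$. The function $y$ is continuous and nonincreasing, with range $[\ell-1,\ell]$. We must obtain $\bar p(t)\ge y(t)-d$.

For any $t$, move to a child $N$ with $M_N(t)=M_D(t)$ and apply the claim there. This gives a lottery $p_t$ with $\bar p_t(t)\ge y(t)$. If $d\le y(t)\le\ell-d$, then (2) gives, for all $r\in P_D$,
$$\pi(p_t,r)\ge y(t)\,(\ell-y(t))\ge\alpha_i,$$
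so $p_t$ is as required.

Otherwise choose $t'$ with $y(t')=\ell-d$, and use $p_{t'}$, whose strategy meets $\alpha$ by the previous case. If $y(t)>\ell-d$, then $t<t'$ and $\bar p_{t'}(t)\ge\ell-d\ge y(t)-d$. If $y(t)<d$, the required inequality is trivial.

**Part 2: necessity.** Fix $\eta$, and suppose that $\beta=\alpha/\kappa$ violates the condition. We build a tree in which no deterministic strategy meets $\alpha$. For PD, take $\eta=1$. For ordered functions, note that the set of profiles satisfying the condition is closed. So if $2\alpha$ violates it, then $\alpha/\kappa$ also does for small $\eta$.

In the trees below, all leaves have distinct outcomes. Every decision node has either one option or cyclically ordered options $0,\dots,m$ with $m\ge2$. For $x>y$, set $\varphi(x,y)=\eta$ if the paths to $x$ and $y$ separate at a decision node and the option leading to $y$ immediately follows the one leading to $x$. Otherwise set $\varphi(x,y)=1$.

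An *$(i,\ell)$-trap* is such a tree, with its root placed at level $i$ and no decision node beyond level $h$. Its outcomes are divided into three consecutive zones (low, middle and high), with two properties.

- Some strategy, the *bait*, never ends in the low zone, and ends in the middle zone with probability at most $\ell$.
- Every deterministic strategy that meets $\alpha$ never ends in the high zone, and ends in the middle zone with probability at most $\ell$.

A single middle leaf is an $(h+1,1)$-trap. A trap remains one if $\ell$ is increased.

*Adding a level.* Take an $(i+1,\ell)$-trap. If $\beta_i=0$, a forced move above it gives an $(i,\ell)$-trap.

If $\beta_i>0$, create a decision node with options $k=0,\dots,m$. Option $k$ leads to a copy $H_k$ of the trap with probability $v_k=1-k/m$, and to a copy $L_k$ otherwise. The copies $L_0$ and $H_m$ have probability zero and are omitted. Keep the order of the outcomes within each copy, and arrange them from bottom to top as follows:

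1. all the low zones;
2. the middle zones of $L_1,\dots,L_m,H_0,\dots,H_{m-1}$, in this order;
3. all the high zones.

Suppose a deterministic strategy meets $\alpha$ and selects option $k$. Let $X$ be its outcome. Let $Y$ be the outcome of the alternative that selects the next option and then follows the baits.

Since $X$ is never high and $Y$ is never low, $X>Y$ requires both to be in middle zones. For $k<m$, it also requires that $X$ lies in $H_k$ and $Y$ in $L_{k+1}$. For $k=m$ it is impossible. Moreover, $\pi(X,Y)=\kappa\,\mathbf 1[X>Y]$. Consequently
$$\beta_i\le\Pr(X>Y)\le\ell^2\bigl(v_k(1-v_k)+1/m\bigr).\tag{7}$$
If $\beta_i>\ell^2/4$ and $m$ is large, no option satisfies (7), so no deterministic strategy meets $\alpha$.

If $0<\beta_i<\ell^2/4$ and $m$ is large, the options satisfying (7) form an interval $\{k_*,\dots,m-k_*\}$ with $k_*\ge1$. Put $j=m-k_*+1$. Let the new middle zone be the union of the middle zones of
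$$L_j,\dots,L_m,H_0,\dots,H_{j-1}.$$
Everything below it is now low, and everything above it is high.

The new bait selects option $j$ and then follows the old baits. It is never low, and it is in the middle with probability at most $\ell(1-v_j)=\ell(v_{k_*}+1/m)$. A deterministic strategy meeting $\alpha$ selects some $k$ with $k_*\le k<j$. It is never high, and it is in the middle with probability at most $\ell v_k\le\ell v_{k_*}$.

We have obtained an $(i,\ell')$-trap with
$$\ell'=\ell(v_{k_*}+1/m)\ \longrightarrow\ \tfrac12\Bigl(\ell+\sqrt{\ell^2-4\beta_i}\Bigr)\qquad(m\to\infty).$$

*Conclusion.* Let $(\ell_i)$ be the canonical sequence of $\beta$, and let $i_*$ be the index at which it fails, so that $\beta_{i_*}>\ell_{i_*+1}^2/4$. By continuity of (6) and backward induction, an $(i,\ell)$-trap exists for all $i>i_*$ and all $\ell>\ell_i$. Take an $(i_*+1,\ell)$-trap with $\ell^2/4<\beta_{i_*}$, add one level as above, and precede it by $i_*-1$ forced moves. No deterministic strategy meets $\alpha$ in this tree. ∎

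**Corollary 1.** *With deterministic strategies, the uniform guarantee is $1/\xi_{h+1}^2=1/(2h+O(\log h))$ for PD, and half of this for ordered SSB functions.*

*Proof.* For the constant profile $a>0$, put $z_i=\ell_i/\sqrt a$. Condition (5) becomes $z_{i+1}\ge z_i+1/z_i$, with $z_{h+1}=1/\sqrt a$. It forces $z_2\ge2=\xi_2$. Since $z+1/z$ is increasing on $[1,\infty)$, it then forces $z_{h+1}\ge\xi_{h+1}$. Equality is attained by $z=\xi$. The estimate follows from $\xi_{i+1}^2=\xi_i^2+2+\xi_i^{-2}$. ∎

For $h=1,2,3$, the PD values are $1/4$, $4/25$ and $100/841$.

### 6.2 Randomized strategies

With randomization, a dissatisfied self needs to move to her alternative only with probability of order $\alpha_i$. The harm to earlier selves then becomes quadratic in $\alpha_i$.

**Theorem 3.** *With randomized strategies, a profile $\alpha$ is guaranteed for PD whenever*
$$\sqrt{2\textstyle\sum_i\alpha_i^2}+2\max_i\alpha_i\le1.$$
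*In particular, the uniform guarantee is at least $1/(\sqrt{2h}+2)$. Half of any such profile is guaranteed for ordered SSB functions.*

*Proof.* By (1), it is enough to treat PD. Let $\mu=\max_i\alpha_i$, which we may assume positive. For $i\le h+1$, set
$$z_i=\sqrt{2\textstyle\sum_{j<i}\alpha_j^2},\qquad\ell_i=\sqrt{2\mu+z_i}\in(0,1].$$
We prove the following claim from the leaves up.

> For every node $N$ of level $i$ and every $q\in P_N$, some $p\in A_N$ satisfies $\bar p\ge\bar q-(1-\ell_i)$ everywhere.

Leaves are immediate, and chance nodes follow by linearity. Let $D$ be a decision node of level $i$, and write $\ell=\ell_{i+1}$. By linearity again, every $q\in P_D$ has some $p_q\in B_D$ with $\bar p_q\ge\bar q-(1-\ell)$. This settles the case $\alpha_i=0$.

Assume $\alpha_i>0$, fix $q\in P_D$, and consider the compact convex set
$$F=\{p\in B_D:\ \bar p\ge\bar q-(1-\ell_i)\text{ everywhere}\},$$
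which contains $p_q$. We show that for each $r\in P_D$, some $p\in F$ has $\pi(p,r)\ge\alpha_i$. The minimax theorem then provides one $p\in F$ that works for all $r$, and this $p$ belongs to $A_D$ by (4).

Let $e=\pi(p_q,r)$. If $e\ge\alpha_i$, take $p_q$. Otherwise take
$$p=(1-\rho)p_q+\rho p_r,\qquad\rho=\frac{\alpha_i-e}{\ell^2/2-e}.$$
Since $\ell^2/2=\mu+z_{i+1}/2$, we have $0<\rho<1$ and $\rho\le2(\alpha_i-e)/z_{i+1}$. By (3),
$$\pi(p,r)\ge(1-\rho)e+\rho\,\ell^2/2=\alpha_i.$$

It remains to check that $p\in F$. Fix $t$, and set
$$y=(\bar q(t)-1+\ell)_+,\qquad y'=(\bar r(t)-1+\ell)_+.$$
Both numbers lie in $[0,\ell]$. We have $\bar p_q(t)\ge y$, $\bar p_r(t)\ge y'$ and $1-\bar r(t)\ge\ell-y'$. By (2),
$$e\ge y(\ell-y')\ge\ell(y-y').$$
Using $e(\alpha_i-e)\le\alpha_i^2/4$, we get
$$\bar p(t)\ge y-\rho(y-y')\ge y-\frac{\rho e}{\ell}\ge y-\frac{\alpha_i^2}{2\ell z_{i+1}}.$$
On the other hand,
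$$\ell-\ell_i=\frac{2\alpha_i^2}{(\ell+\ell_i)(z_{i+1}+z_i)}\ge\frac{\alpha_i^2}{2\ell z_{i+1}}.$$
Hence $\bar p(t)\ge y-(\ell-\ell_i)\ge\bar q(t)-(1-\ell_i)$. ∎

We now show that these uniform guarantees are asymptotically optimal, including their constants.

**Theorem 4.** *With randomized strategies, as $h\to\infty$, the uniform guarantee is $(1+o(1))/\sqrt{2h}$ for PD and $(1+o(1))/\sqrt{8h}$ for ordered SSB functions.*

*Proof.* The lower bounds are in Theorem 3. For the upper bounds, fix $\gamma>1$ and $\eta\in(0,1]$. For large $h$, set
$$n=\lfloor h^{1/3}\rfloor-1,\quad k_0=\lceil(3\ln n)^2\rceil,\quad m=n^2,\quad\rho_k=\frac{\gamma}{\sqrt{2k^3}},\quad\theta_k=\frac{\rho_k^2}{2}.$$
We build a tree in which no strategy gives every reached self a score of at least
$$\kappa\gamma\rho_n=(1+o(1))\,\kappa\gamma^2/\sqrt{2h}.$$
The theorem follows by letting $\gamma\to1$, with $\eta=1$ for PD and $\eta\to0$ for ordered functions.

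The idea is to offer each self a bonus that outweighs all later bonuses, so that she must accept with some minimal probability. Regular acceptance brings fines and forfeits prizes, and earlier selves suffer from both.

**Part 1: the tree.** The stages $1,2,\dots$ are grouped into consecutive blocks numbered $k_0,\dots,n$. Block $k$ has $3k^2$ stages, so there are at most $(n+1)^3\le h$ stages.

At stage $i$, in block $k$, the DM accepts or refuses an offer. She is *active* if she accepted at an earlier stage of block $k-1$ or $k$. After her decision, chance independently draws a bonus $b_i$ and a shock $f_i$.

- If she accepts, $b_i$ is uniform on $\{1,\dots,m\}$. If she refuses, $b_i=0$.
- If $k<n$, she is active and she accepts, then $f_i=-1$ (a *fine*) with probability $\rho_k/2$.
- If $k<n$, she refuses, and she has accepted nothing so far in blocks $k-2,k-1,k$, then $f_i=1$ (a *prize*) with probability $\theta_k$.
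- In all other cases, $f_i=0$.

The outcome is $\sum_if_i3^i+\sum_ib_i(m+1)^{-i}$. Two histories are therefore ranked by the last shock on which they differ. If all their shocks agree, they are ranked by the first bonus on which they differ. In particular, distinct histories have distinct outcomes.

For $x>y$, set $\varphi(x,y)=\eta$ if the history of $x$ contains an acceptance strictly after the first stage at which the two histories differ. Otherwise set $\varphi(x,y)=1$.

**Part 2: every self must sometimes accept.** Suppose $\delta$ gives every reached self a score of at least $\kappa\gamma\rho_n$. We show, by backward induction on the stage, that $\delta$ accepts with probability at least $\rho_k$ at every reached decision node of block $k$.

Let $D$ be such a node, at stage $i$, and let $a$ be the probability of accepting there. Let $X$ be the outcome of $\delta$ from $D$. Let $Y$ be an independent outcome of the alternative "accept now, refuse afterwards". Since this alternative never accepts after stage $i$, we have $\pi(X,Y)=0$ whenever $X<Y$.

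If $k=n$, no shocks remain, so $X\ge Y$ requires $b_i(X)\ge b_i(Y)$. Hence $\gamma\rho_n/2\le a(1+1/m)/2$, which gives $a\ge\rho_n$ for large $n$.

Now let $k<n$. Let $E$ be the event that $\delta$ accepts at least once in each of the blocks $k+1,\dots,n$. By the induction hypothesis,
$$\Pr(\text{not }E)\le\sum_{j=k+1}^{n}e^{-3j^2\rho_j}\le ne^{-\sqrt{k_0}}\le n^{-2}.$$
Also, $\Pr(b_i(X)=b_i(Y))\le 1/m=n^{-2}$. Outside these two events, $X\ge Y$ implies $\pi(X,Y)=\kappa$. Thus
$$\kappa\gamma\rho_n\le\kappa\Pr(X\ge Y,\ E)+2n^{-2}.\tag{8}$$

On $E$, the play $X$ wins no prize after block $k+1$. The play $Y$ has no fine after stage $i$. So $X\ge Y$ and $E$ together require one of the following three events, all determined by the end of block $k+1$.

1. $b_i(X)\ge b_i(Y)$. This has probability $a(1+1/m)/2$.
2. $Y$ is fined at stage $i$. This has probability $\rho_k/2$ if the DM is active at $D$, and $0$ otherwise.
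3. $X$ wins a prize in block $k$ or $k+1$, at stage $i$ or later. This is impossible if the DM is active at $D$. Otherwise, such a prize at stage $i+s$ requires refusals at stages $i+1,\dots,i+s$. By the induction hypothesis, the probability is at most
$$\sum_{s\ge0}\theta_k(1-\rho_{k+1})^s=\frac{\rho_k}{2}\Bigl(1+\frac1k\Bigr)^{3/2}.$$

At most one of events 2 and 3 is possible at $D$. The union of the three events therefore has probability at most $(1+o(1))(a+\rho_k)/2$. Here and below, the $o(1)$ terms are uniform over all nodes, because $k\ge k_0\to\infty$.

Next consider the blocks $k+3,\dots,n-1$. On $E$, the play $X$ is active throughout these blocks, and its shocks there are at most $0$. The shocks of $Y$ there are at least $0$. So $X\ge Y$ and $E$ also require that, in these blocks, $Y$ wins no prize and $X$ is always active and never fined. Put
$$Q=\prod_{j=k+3}^{n-1}(1-\theta_j)^{3j^2},$$
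with $Q=1$ if the product is empty.

Condition on both plays up to the end of block $k+1$. The requirement on $Y$ has probability $Q$. The requirement on $X$ has probability at most $Q$: at an active stage of block $j$, a fine has conditional probability at least $\rho_j\cdot\rho_j/2=\theta_j$. By independence,
$$\Pr(X\ge Y,\ E)\le(1+o(1))\,Q^2\,\frac{a+\rho_k}{2}.$$
Furthermore,
$$Q^2\le\exp\Bigl(-\frac{3\gamma^2}{2}\sum_{j=k+3}^{n-1}\frac1j\Bigr)\le\Bigl(\frac{k+3}{n}\Bigr)^{3\gamma^2/2}=(1+o(1))\Bigl(\frac{\rho_n}{\rho_k}\Bigr)^{\gamma^2}.$$
Insert these bounds into (8). Since $n^{-2}=o(\rho_n)$ and $\gamma>1$, we obtain for large $n$
$$\rho_n\le\Bigl(\frac{\rho_n}{\rho_k}\Bigr)^{\gamma^2}\,\frac{a+\rho_k}{2}.\tag{9}$$
As $(\rho_n/\rho_k)^{\gamma^2}\le\rho_n/\rho_k$, this gives $a\ge\rho_k$ and completes the induction.

**Part 3: the first self cannot be satisfied.** Apply (9) at the root, where $k=k_0$ and $(a+\rho_k)/2\le1$. It yields
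$$\rho_{k_0}^{\gamma^2}\le\rho_n^{\gamma^2-1}.$$
The left side decreases like a power of $\ln n$, and the right side like a power of $n$. This is a contradiction for large $n$. ∎

## 7 COMPROMISES FOR THE WEU CRITERION

For WEU, the guarantee does not vanish with the horizon. Gilbert and Spanjaard find a plan that is optimal at the root by rolling back with a utility $V_\lambda=u-\lambda w$, where $\lambda$ is tuned to the tree. A different value of $\lambda$ protects all selves at once.

**Theorem 5.** *Let $\varphi$ be a WEU function on a finite outcome set, with $|\varphi|\le1$. There is a number $\lambda$ such that, in every tree over these outcomes, any deterministic strategy obtained by rolling back with $V_\lambda$ gives every self a score of at least $1/4$.*

*Proof.* Extend $u$ and $w$ linearly to lotteries. For every $\lambda$,
$$\varphi(p,q)=V_\lambda(p)w(q)-V_\lambda(q)w(p).$$
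Consider the maximum and the minimum of $V_\lambda(p)w(p)$ over all lotteries $p$. Their sum is continuous in $\lambda$, and goes from $+\infty$ to $-\infty$. Choose $\lambda$ so that they equal $R$ and $-R$ for some $R\ge0$, and write $V=V_\lambda$. If they are attained at $p^+$ and $p^-$, then
$$1\ge\varphi(p^+,p^-)=R\Bigl(\frac{w(p^-)}{w(p^+)}+\frac{w(p^+)}{w(p^-)}\Bigr)\ge2R.$$

Let $p$ be the lottery of the rolled-back strategy at a decision node $D$, and let $r\in P_D$. Then $V(r)\le V(p)$.

- If $V(p)\ge0$, then $\varphi(r,p)\le V(r)w(p)\le V(p)w(p)\le R$.
- If $V(p)<0$, then $\varphi(r,p)\le-V(p)w(r)\le-V(r)w(r)\le R$.

In both cases, $\pi(p,r)\ge(1-R)/2\ge1/4$. ∎

## 8 CONCLUSION

The score that randomized plans can guarantee to all selves depends on how much transitivity the preferences have. It is exactly $1/(2h)$ for arbitrary SSB functions. It is of order $1/\sqrt h$ when sure outcomes are ordered, and at least $1/4$ for WEU, where preferences over lotteries are transitive too. For deterministic plans, we characterized all guaranteed profiles under PD and under ordered SSB functions.

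Three points remain open. We have not determined the best constant for WEU. The condition of Theorem 3 is shown to be sharp only asymptotically, and only for constant profiles. Finally, our worst-case trees are at least exponentially large in $h$, so they do not settle the guarantee as a function of the number of nodes.
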